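\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\def\inprob{\xrightarrow{p}}
\def\law{\xrightarrow{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Determinant of a Random Correlation Matrix\\
with the Marginals of the Uniform Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The authors of \cite{HN} prove that the determinant $D_d$ of a uniformly distributed $d\times d$ correlation matrix satisfies $D_d^{1/d}\to1/e$ in probability, and that $\ln D_d$ is asymptotically normal. We ask how much of the uniform distribution these laws require. Call a random correlation matrix $k$-uniform if each $k\times k$ principal submatrix has exactly the law that it has under the uniform distribution. Our main result is an example. For any fixed $\alpha,a\in(0,1)$ and all large $d$, there is a $\lfloor\alpha d\rfloor$-uniform matrix for which $D_d^{1/d}\le a$ with probability at least $c(\alpha,a)>0$. Both laws can therefore fail when every set of $99\%$ of the variables has the correct joint law of correlations. The example is asymptotically optimal in $k$: we prove that both laws hold for all $k$-uniform matrices when $k\ge d-d/(\ln d)^{250}$.

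\noindent{\footnotesize {\bf Keywords}: random correlation matrix, determinant, $k$-wise independence, smallest eigenvalue, zonal polynomials}
\end{abstract}

\section{Introduction}

The authors of \cite{Joe} and \cite{LKJ} generate the uniform distribution on correlation matrices from independent partial correlations. From this description the authors of \cite{HN} derive two limit laws for the determinant:
\begin{equation}\label{laws}
D_d^{1/d}\inprob\frac1e,\qquad
\frac{\ln D_d+d-\frac12\ln d}{\sqrt{2\ln d}}\law N(0,1).
\end{equation}
The centring here agrees with the mean $-d+\frac12\ln d+O(1)$ computed in \cite{HN}. The different sign in their displayed theorem is corrected in \cite{Hansen}.

The uniform matrix is a Gaussian sample correlation matrix, and later work extends \eqref{laws} in that setting. The authors of \cite{PHK} allow a population correlation, the authors of \cite{LLXZ} allow heavy tails, and the author of \cite{Zhao} obtains sharp Berry--Esseen bounds. All these models are built from independent entries.

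A different extension is suggested by \cite{HN}, whose Corollary 3 is worded in terms of the Beta marginals of the correlations alone. This leads to the following notion.

\begin{defn}
A random $d\times d$ correlation matrix is called $k$-uniform if each of its $k\times k$ principal submatrices is distributed as the corresponding submatrix of a uniform $d\times d$ correlation matrix.
\end{defn}

\begin{remark}
Beta marginals, which correspond to $k=2$, are not sufficient. Let $t$ be the modulus of a $Beta(\frac d2,\frac d2)$ variable on $(-1,1)$, and let $s$ be an independent vector of independent fair signs. Then $(1-t)I+tss^{T}$ is $2$-uniform, with determinant $(1-t)^{d-1}(1+(d-1)t)$, so $D_d^{1/d}\inprob1$. The corollary just mentioned must be read with the joint density that its proof uses.
\end{remark}

Larger $k$ is much more restrictive. It fixes the first $k$ expected spectral moments, and the law of every partial correlation in the first $k-1$ trees of every regular vine. Theorem \ref{main} shows that $k=\lfloor\alpha d\rfloor$ is nevertheless insufficient for \eqref{laws}, for every $\alpha<1$. Theorem \ref{clt} shows that $k\ge d-d/(\ln d)^{250}$ is sufficient. Questions of this type are studied for random walks in \cite{BKR} and for random graphs in \cite{AN}, and the authors of \cite{LS} bound the norm of a random matrix under limited independence. We know of no earlier result that locates the order of marginals needed for the determinant.

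Throughout, $X$ is a $(d+1)\times d$ matrix, $W=X^TX$ has eigenvalues $\lambda_1\le\dots\le\lambda_d$, and $R(X)$ is the Gram matrix of the normalised columns of $X$. The standard Gaussian law of $X$ is $\gamma$. The symbols $E$, $var$ and $\|\cdot\|_p$ refer to $\gamma$, and $E_T$ is conditional expectation given the columns in $T\subseteq\{1,\dots,d\}$. The dimension $d$ is large, and the constant $C$ may change from line to line.

Under $\gamma$, the matrix $R(X)$ is uniform and the eigenvalues have density proportional to
\begin{equation}\label{density}
\prod_{i<j}(\lambda_j-\lambda_i)\prod_i e^{-\lambda_i/2},
\end{equation}
see \cite{Muirhead,Hansen}. Translation in \eqref{density} and the Gaussian norm bound \cite[Theorem II.13]{DS} give
\begin{equation}\label{edges}
\gamma(\lambda_1>x)=e^{-xd/2}\quad(x\ge0),\qquad \gamma(\lambda_d>x)\le e^{-x/4}\quad(x\ge50d).
\end{equation}

Let $\M_k$ be the set of laws of $X$ under which any $k$ columns are independent standard Gaussian vectors. The $k$-uniform laws are exactly the laws of $R(X)$ under some $\mu\in\M_k$. One direction is immediate. For the other, write a $k$-uniform matrix as the Gram matrix of unit vectors in $\mathbb R^{d+1}$, apply one independent Haar orthogonal matrix to all of them, and give them independent $\chi_{d+1}$ lengths. The law of any $k$ of the resulting vectors depends only on the law of the corresponding submatrix.

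We also use the Hoeffding decomposition of a function of $d$ independent variables into orthogonal parts,
\begin{equation}\label{hoeff}
F=\sum_SF_S,\qquad F_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}E_TF,\qquad F^{\le k}=\sum_{|S|\le k}F_S .
\end{equation}
It satisfies $E_T(F-F^{\le k})=0$ whenever $|T|\le k$.

\section{Main Results}

The example is built in two stages. We first perturb \eqref{density} so as to create a very small eigenvalue while preserving many moments. The marginals then change by an exponentially small amount, and a second perturbation makes them exact.

The first stage uses the generalised Laguerre polynomials. Let $\kappa$ range over partitions with at most $d$ parts, let $Z_\kappa$ be the zonal polynomials, and write $(i,b)\in\kappa$ when $1\le b\le\kappa_i$. Put
\begin{equation}\label{theta}
\theta_\kappa(s)=\prod_{(i,b)\in\kappa}\frac{s+2b-i-1}{d+2b-i-1}.
\end{equation}
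The next statement follows from classical facts, as shown in the Appendix.

\begin{prop}\label{laguerre}
The functions of $\lambda_1,\dots,\lambda_d$ in $L^2(\gamma)$ have an orthonormal basis $(L_\kappa)$ with the following properties.
\begin{enumerate}
\item The $L_\kappa$ with $|\kappa|\le n$ span the symmetric polynomials of degree at most $n$.
\item If $g=\sum g_\kappa L_\kappa$, then $\|E_Tg\|_2^2=\sum g_\kappa^2\,\theta_\kappa(|T|)$.
\item Let $G$ be a linear combination of the one-row polynomials $Z_{(j)}(W)$, and let $N$ be a symmetric polynomial in the eigenvalues. Then $G^2N$ involves only $L_\kappa$ with $\kappa_3+\kappa_4+\dots\le\deg N$.
\end{enumerate}
\end{prop}

The second stage subtracts the low-order part of a density. This idea comes from the work on almost $k$-wise independent bits in \cite{AGM}, refined in \cite{OZ}. In Gaussian space the subtraction need not preserve positivity, so we perform it on a random finite grid.

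\begin{prop}\label{correct}
For $\alpha\in(0,1)$ and $A>0$ there is $\varrho\in(0,1)$, independent of $d$, with the following property. Suppose that $g(X)$ satisfies
\[
-\tfrac12\le g\le e^{Ad},\qquad \|E_Tg\|_1\le e^{Ad}\varrho^{\,d-|T|}\quad\text{for all }T.
\]
Then there is an absolutely continuous $\mu\in\M_{\lfloor\alpha d\rfloor}$ such that $|\mu(\A)-E[(1+g)\one_\A]|\le2e^{-d}$ for every event $\A$.
\end{prop}

\begin{proof}
Let $k=\lfloor\alpha d\rfloor$. Choose an even $p\ge4/(1-\alpha)$ and an integer $q\ge4e^{A+1}(3pe^{A+1})^p$, and put $\varrho=q^{-p^2/2}$. Draw a grid of independent standard Gaussian vectors $x_{i,v}\in\mathbb R^{d+1}$, for $i\le d$ and $v\le q$. For $\sigma\in\{1,\dots,q\}^d$, let $X_\sigma$ have columns $x_{i,\sigma_i}$ and put $F(\sigma)=g(X_\sigma)$. Let $\bar F_T(\sigma_T)$ be the average of $F$ over the coordinates outside $T$. Call the grid good if $|\bar F_T(\sigma_T)|\le(3e)^{-d}$ for all $|T|=k$ and all $\sigma_T$.

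Fix such $T$ and $\sigma_T$. Then $\bar F_T(\sigma_T)^p$ is the average of $\prod_{j=1}^pg(X_{\sigma^j})$ over $p$ independent uniform completions $\sigma^j$ of $\sigma_T$. Let $U_j$ be the set of $i\notin T$ at which $\sigma^j_i$ differs from all the other $\sigma^{j'}_i$, and let $U=\bigcup_jU_j$. The vectors $x_{i,\sigma_i^j}$, $i\in U_j$, occur only in the $j$th factor. Integrate them first, for a $j$ with $|U_j|\ge|U|/p$. This shows that the mean of the product over the grid has modulus at most $e^{pAd}\varrho^{|U|/p}$.

The events $\{i\in U\}$, $i\notin T$, are independent. If $i\notin U$, then $\sigma_i^1,\dots,\sigma_i^p$ take at most $p/2$ values, which has probability at most $p^pq^{-p/2}$. Since $p(d-k)\ge4d$, the mean of $\bar F_T(\sigma_T)^p$ is at most
\[
e^{pAd}\left(\varrho^{1/p}+p^pq^{-p/2}\right)^{d-k}\le e^{pAd}(2p^p)^dq^{-2d}.
\]
There are at most $(2q)^d$ pairs $(T,\sigma_T)$. By Markov's inequality, the grid is bad with probability at most
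\[
\left(4(3pe^{A+1})^p/q\right)^d\le e^{-(A+1)d}.
\]

On a good grid, apply \eqref{hoeff} to $F$ under the uniform law of $\sigma$. The bound on $\bar F_T$ passes to smaller $T$ by averaging, and there are at most $3^d$ pairs $T\subseteq S$. Hence $|F^{\le k}|\le e^{-d}$, and $w=1+F-F^{\le k}$ is nonnegative. On a bad grid put $w=1$. Choose $\sigma$ with probabilities $q^{-d}w(\sigma)$, and let $\mu$ be the law of $X_\sigma$.

Given the grid, any $k$ coordinates of $\sigma$ are uniform. They are therefore independent of the grid, and $\mu\in\M_k$. The law $\mu$ is absolutely continuous because $w$ is bounded. Finally, $|w-1-F|$ is at most $e^{-d}$ on good grids and at most $e^{Ad}$ on bad ones, which gives the stated estimate.
\end{proof}

\begin{thm}[Main Theorem]\label{main}
For any $\alpha,a\in(0,1)$ there is $c=c(\alpha,a)>0$ such that, for all large $d$, some $\lfloor\alpha d\rfloor$-uniform correlation matrix with an absolutely continuous law satisfies
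\[
\Pr\left(D_d^{1/d}\le a\right)\ge c .
\]
\end{thm}

\begin{proof}
Put $\delta=a^d/e$ and $A=1+\ln(1/a)$, and take $\varrho$ from Proposition \ref{correct}. Fix an integer $K$ with $(1+2K)^{-1/4}\le\varrho$, and let $M=(K+1)d$.

\emph{A kernel on the half-line.} Let $\mathsf L^{(\nu)}_n$ be the classical Laguerre polynomials. Define $\psi(x)=2e^{-3x/2}\mathsf L^{(1)}_{M-1}(2x)$ for $x\ge0$, and $\psi(x)=0$ for $x<0$. Since $\mathsf L^{(1)}_{M-1}=\sum_{j<M}\mathsf L^{(0)}_j$,
\begin{equation}\label{laplace}
\int_0^\infty e^{-sx}e^{-x/2}\psi(x)\dd x=\sum_{j<M}\frac2{s+2}\Big(\frac s{s+2}\Big)^j=1-\Big(\frac s{s+2}\Big)^M .
\end{equation}
The total variation of $\psi$ is at most
\[
2M+2\int_0^\infty e^{-3y/4}\left(|\mathsf L^{(1)}_{M-1}(y)|+|\mathsf L^{(2)}_{M-2}(y)|\right)\dd y .
\]
Here $|\mathsf L^{(1)}_{M-1}(y)|\le Me^{y/2}$. By \cite[Theorem 7.6.4]{Szego}, $\mathsf L^{(2)}_{M-2}(y)$ is $O(M^2)$ on $[0,1/M]$ and $O(M^{3/4}y^{-5/4})$ on $[1/M,1]$. On $[1,\infty)$ use Cauchy--Schwarz and $\int_0^\infty y^2e^{-y}\mathsf L^{(2)}_{M-2}(y)^2\dd y=M(M-1)$. Each contribution is $O(M)$, so the total variation is at most $C_0M$ for an absolute constant $C_0\ge1$.

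\emph{The perturbation.} Let $u=\delta^{-1}\one_{[0,\delta]}$ and $\beta=1/(2C_0M)$, and set
\[
h=\beta\,(u-u*\psi),\qquad g=\sum_{i=1}^d(-1)^{i-1}h(\lambda_i).
\]
The function $\beta\,u*\psi$ vanishes at infinity and has total variation at most $\frac12$. Its alternating sum along any increasing sequence thus has modulus at most $\frac12$. Consequently
\begin{equation}\label{gshape}
\Big|\,g-\frac\beta\delta\,\one\{\text{an odd number of the }\lambda_i\text{ lie in }[0,\delta]\}\Big|\le\frac12 ,
\end{equation}
and in particular $-\frac12\le g\le e^{Ad}$.

Let $P$ be a symmetric polynomial of degree at most $Kd$. In the $i$th term of $E[gP]$, write $x=\lambda_i$ and call the other eigenvalues $y_1<\dots<y_{d-1}$. Then
\[
(-1)^{i-1}\prod_{j<l}(\lambda_l-\lambda_j)=\prod_{j<l}(y_l-y_j)\prod_j(y_j-x),
\]
and the right side has the same form for every $i$. Summing over $i$ lets $x$ range over $(0,\infty)$. By \eqref{density}, $E[gP]$ is therefore a weighted integral over $y$ of
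\[
\int_0^\infty h(x)e^{-x/2}\,P(x,y)\prod_j(y_j-x)\dd x .
\]
The polynomial in $x$ has degree at most $M-1$. By \eqref{laplace}, the Laplace transform of $h(x)e^{-x/2}$ vanishes to order $M$ at zero. Hence $E[gP]=0$, and $g$ involves only $L_\kappa$ with $|\kappa|>Kd$.

\emph{The marginals.} Let $|\kappa|>Kd$ and $0\le j\le d$. If $\kappa$ has more than $j$ parts, then $\theta_\kappa(j)=0$. Otherwise all factors in \eqref{theta} lie in $(0,1]$. Number the boxes $0,1,\dots$ row by row. Box number $v$ has $2b-i-1\le2v$, so
\[
\theta_\kappa(j)\le\prod_{v=0}^{Kd-1}\Big(1-\frac{d-j}{d+2v}\Big)\le(1+2K)^{-(d-j)/2}\le\varrho^{\,2(d-j)} .
\]
Proposition \ref{laguerre} gives $\|E_Tg\|_2\le e^{Ad}\varrho^{\,d-|T|}$. Proposition \ref{correct} now supplies $\mu\in\M_{\lfloor\alpha d\rfloor}$, and our matrix is $R(X)$ under $\mu$.

\emph{The determinant.} Let $W'$ be a principal submatrix of $W$ of order $d-1$. Under $\gamma$ the diagonal entries of $W'^{-1}$ are reciprocals of $\chi^2_3$ variables. By interlacing,
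\[
\gamma(\lambda_2\le\delta)\le\gamma(\tr W'^{-1}\ge1/\delta)\le d(\delta d)^{3/2}=o(\delta d).
\]
With \eqref{edges} this gives $\gamma(\lambda_1\le\delta<\lambda_2)\sim\delta d/2$. On this event $1+g\ge\beta/\delta$, by \eqref{gshape}. Thus
\begin{equation}\label{smalleig}
\mu(\lambda_1\le\delta)\ge\frac{\beta d}2-o(1)=\frac1{4C_0(K+1)}-o(1).
\end{equation}
Under $\mu$ each $W_{ii}$ is $\chi^2_{d+1}$, so $\min_iW_{ii}\ge1$ with probability $1-o(1)$. In that case the smallest eigenvalue of $R(X)$ is at most $\lambda_1$. Its other eigenvalues have sum at most $d$, hence product at most $(d/(d-1))^{d-1}\le e$. Therefore $D_d\le e\lambda_1$, and \eqref{smalleig} proves the theorem with $c=1/(5C_0(K+1))$.
\end{proof}

\begin{cor}
For $a<1/e$, the matrices just constructed have $D_d^{1/d}$ converging in probability to no constant, and no centring and scaling makes $\ln D_d$ converge to $N(0,1)$.
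\end{cor}

\begin{proof}
Since $1+g\ge\frac12$, \eqref{laws} shows that $|\ln D_d+d|\le\ln d$ with probability at least $\frac12-o(1)$. Also $\ln D_d\le d\ln a$ with probability at least $c$. This excludes a constant limit. It also forces any scaling that gives tightness to be at least of order $d$, and then the first event produces an atom in the limit.
\end{proof}

\section{Spin-off Results}

To show that the range of $k$ in Theorem \ref{main} is nearly optimal, we need estimates that hold throughout $\M_k$. They are collected here and proven in the Appendix. The first shows that the marginals almost determine the means of certain polynomials, even when the degree is well above $d$.

\begin{prop}\label{compare}
Let $1\le m\le d/4$, $d\le n\le d^2/30$ and $\mu\in\M_{d-m}$. Let $P$ be a linear combination of the $L_\kappa$ with $|\kappa|\le n$ and $\kappa_3+\kappa_4+\dots\le d/4$. Then
\[
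|E_\mu P-EP|\le d^{\,7nm/d}\,e^{-d^2/(60n)}\,\|P\|_2 .
\]
\end{prop}

For $t>0$ let $y_t\le\min(d,\sqrt{td})$ be the positive root of $y^2+ty=td$, and put
\[
Y_t=\sum_{i=1}^d\frac t{\lambda_i+t},\qquad V(z,z')=\int_z^{z'}(Y_t-y_t)\frac{\dd t}t\quad(0<z\le z').
\]
Up to a deterministic term, $V(z,z')$ is $\ln\det(W+z'I)-\ln\det(W+zI)$.

\begin{prop}\label{gauss}
Under $\gamma$, for $t>0$, $s\ge0$ and $p\ge1$:
\begin{enumerate}
\item $\|Y_t-y_t\|_2\le2$, and $\|Y_t-y_t\|_p$ is bounded in terms of $p$ alone;
\item $Ee^{s(Y_t-y_t)}\le e^{s^2}$ and $Ee^{sV(z,z')}\le(z'/z)^{s^2}$;
\item $Ee^{V(z,z')}\le e^4(z'd)(zd)^{-1/2}$ for $z<1/d\le z'$;
\item $var\,V(1/d,z')\le C(1+\ln(z'd))$ for $z'\ge1/d$.
\end{enumerate}
\end{prop}

\begin{prop}\label{transfer}
Let $\mu\in\M_k$ with $k\ge d/2$, and let $t,z'\ge1/d$. Then
\[
E_\mu|Y_t-y_t|\le C,\qquad E_\mu\left|V(1/d,z')-EV(1/d,z')\right|\le C\sqrt{1+\ln(z'd)} .
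\]
\end{prop}

From now on we fix the parameters
\[
\ell=\ln d,\qquad z=\ell^{-114}/d,\qquad z'=\ell^{14}/d,\qquad\Lambda=d\ell^{122},\qquad t_i=4^i/d ,
\]
and let $i_*=O(\ell)$ be the first index with $t_{i_*}\ge2\Lambda$. For $d^{-2}\le t\le1$ define
\[
H_t=\ln\det(I+W/d^3)-V(t,d^3)=\ln\det(W+tI)-c_t .
\]
Here $c_t=O(d\ell)$ is deterministic, and $H_{z'}-H_z=V(z,z')$. The last estimate approximates $e^{-H_z/2}$ by a polynomial.

\begin{prop}\label{approx}
There is a real linear combination $G$ of the $Z_{(j)}(W)$, $j\le Cd\ell^{121}$, such that $|G|\le e^{\lambda_d/100}$ when $\lambda_d>\Lambda$, and
\[
\left|Ge^{H_z/2}-1\right|\le\mathcal E:=d^{C}\sum_{i=0}^{i_*}\exp\left(C\ell Y_{t_i}-2^i\ell^3\right)\qquad\text{when }\lambda_d\le\Lambda .
\]
\end{prop}

\section{The Logarithm of the Determinant of a $k$-Uniform Matrix}

A single small eigenvalue was responsible for the failure in Theorem \ref{main}. We now exclude this when $k$ is close enough to $d$, and then deduce the central limit theorem.

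\subsection{The smallest eigenvalue}

\begin{thm}\label{small}
Let $k\ge d-d/(\ln d)^{250}$. Then, uniformly over $\mu\in\M_k$,
\[
\mu\Big(\lambda_1\le\frac1{d(\ln d)^{114}}\Big)\to0\qquad\text{as }d\to\infty .
\]
\end{thm}

\begin{proof}
We construct a nonnegative polynomial that imitates $e^{V(z,z')}$, which is typically large when $\lambda_1\le z$. Write $x=100d\sin^2\vartheta$ and $z'=100d\sinh^2\eta$, so that $\eta\sim\ell^7/(10d)$. Then
\[
\ln(x+z')=\text{const}-2\sum_{j\ge1}j^{-1}e^{-2j\eta}\cos2j\vartheta ,
\]
and $\cos2j\vartheta$ is a polynomial of degree $j$ in $x$. Truncation gives a polynomial $Q$ of degree at most $d/\ell^5$ that is within $1/d$ of $\ln(x+z')$ on $[0,100d]$. With $r=\lceil\ell^4\rceil$ and $G$ from Proposition \ref{approx}, put
\[
\xi=\tr Q(W)-c_{z'},\qquad N=\Big(1+\frac\xi{2r}\Big)^{2r},\qquad P=G^2N\ge0 .
\]
Then $\deg N\le3d/\ell$ and $\deg P\le d\ell^{122}$. On $\A=\{\lambda_d\le100d\}$ we have $|\xi-H_{z'}|\le1$.

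Bernstein's bound on the growth of a polynomial $f$ outside an interval implies
\begin{equation}\label{growth}
|f(\zeta)|\le(6|\zeta|/x_0)^{\deg f}\max_{[0,x_0]}|f|\le e^{6|\zeta|\deg f/x_0}\max_{[0,x_0]}|f|\qquad(|\zeta|\ge x_0).
\end{equation}
Outside $\A$ it gives $|\xi|\le d^2e^{\lambda_d/\ell^5}$, and so $N\le e^{\lambda_d/100}$.

\emph{The mean of $P$.} If $\xi\ge-2r$ then $N\le e^\xi$. Otherwise $N\le e^{-\xi}\le e^{-2r-2\xi}$. Hence
\[
P\le C(1+\mathcal E^2)\left(e^{V(z,z')}+e^{-2r-H_z-2H_{z'}}+e^{-H_z+\lambda_d/100}\one_{\A^c}\right)+e^{3\lambda_d/100}\one_{\A^c}.
\]
Fix $p$. By Proposition \ref{gauss}(2), the $L^p$ norms of $e^{V(z,z')}$, $e^{-H_z}$ and $e^{-H_{z'}}$ are at most $d^{5p}$. The same result and $y_{t_i}\le2^i$ give $\|\mathcal E\|_p\le e^{-\ell^3/2}$. By \eqref{edges}, $\|e^{3\lambda_d/100}\one_{\A^c}\|_4\le e^{-d}$. H\"older's inequality and Proposition \ref{gauss}(3) therefore yield
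\[
\|P\|_2\le d^C,\qquad EP\le C\,Ee^{V(z,z')}+o(1)\le C\ell^{71}.
\]
By Proposition \ref{laguerre}(3), we may apply Proposition \ref{compare} to $P$, with $n=d\ell^{122}$ and $m=\lfloor d/\ell^{250}\rfloor$. The error is at most $d^C\exp(7d\ell^{-127}-d\ell^{-122}/60)=o(1)$. Thus
\begin{equation}\label{meanP}
E_\mu P\le C\ell^{71}.
\end{equation}

\emph{Typical values of $P$.} Split the columns into two halves, each of which is Gaussian under $\mu$. The matrix $XX^T$ is the sum of their contributions, so \eqref{edges} gives $\mu(\A)\to1$. Proposition \ref{transfer} gives $E_\mu|H_{z'}|\le C\ell$, and Proposition \ref{gauss}(1) gives $|EV(1/d,z')|\le2\ln(z'd)$. By Proposition \ref{transfer} and Markov's inequality, with $\mu$-probability $1-o(1)$ the event $\A$ holds together with
\[
|\xi|\le\ell^2,\qquad Y_{t_i}\le2^i+\ell^{3/2}\ \ (0\le i\le i_*),\qquad V(1/d,z')\ge-3\ln(z'd).
\]
In that case $\mathcal E=o(1)$ and $N\ge e^{\xi-1}$, so
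\[
P\ge C^{-1}e^{V(z,z')}\ge C^{-1}\ell^{-42}e^{V(z,1/d)} .
\]
If moreover $\lambda_1\le z$, we keep only the first term of $Y_t$ and use $y_t\le\sqrt{td}$ to get
\[
V(z,1/d)\ge\ln\frac{\lambda_1+1/d}{\lambda_1+z}-2\ge114\ln\ell-3 .
\]
Then $P\ge C^{-1}\ell^{72}$. By \eqref{meanP}, this has $\mu$-probability $O(1/\ell)$.
\end{proof}

\subsection{The asymptotic normality of $\ln D_d$}

\begin{thm}[Asymptotic normality]\label{clt}
For each $d$, let $D_d$ be the determinant of a $k$-uniform $d\times d$ correlation matrix, where $k\ge d-d/(\ln d)^{250}$. Then $\Pr(D_d=0)\to0$, and both limit laws in \eqref{laws} hold.
\end{thm}

\begin{proof}
Represent the matrix as $R(X)$ under $\mu\in\M_k$. The first claim follows from Theorem \ref{small}. Let $S=\ln\det W-c_{1/d}$, and keep $\xi$ from the preceding proof. Then
\[
\xi-S=(\xi-H_{z'})+V(1/d,z')+\sum_i\ln\Big(1+\frac1{\lambda_id}\Big).
\]
The last sum lies between $0$ and $2Y_{1/d}\left(1+\ln_+(1/(\lambda_1d))\right)$. The first term has modulus at most $1$ on $\A$, and at most $d^Ce^{\lambda_d/\ell^5}$ elsewhere. By \eqref{edges} and Proposition \ref{gauss}(1), $\|\xi-S\|_p=O(\ln\ell)$ for each fixed $p$. By Theorem \ref{small} and Proposition \ref{transfer}, $(\xi-S)/\ln\ell$ is also bounded in probability under $\mu$.

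Under $\gamma$, $\det W$ is a product of independent $\chi^2_j$ variables, $2\le j\le d+1$ \cite{Muirhead}. Hence $S$ has variance $2\ell+O(1)$, and each of its higher cumulants is bounded. All moments of $(S-ES)/\sqrt{2\ell}$ thus converge to those of $N(0,1)$, and so do those of $(\xi-ES)/\sqrt{2\ell}$.

Each monomial of $\xi^j$ involves at most $jd/\ell^5$ columns. For fixed $j$ and large $d$, this gives $E_\mu\xi^j=E\xi^j$. By the method of moments, $(\xi-ES)/\sqrt{2\ell}\law N(0,1)$ under $\mu$. The same follows for $(S-ES)/\sqrt{2\ell}$.

Finally, $\ln D_d=\ln\det W-\sum_i\ln W_{ii}$. By pairwise independence, the sum has the same mean under $\mu$ as under $\gamma$, and variance $O(1)$. Since $E\ln D_d=-d+\frac12\ell+O(1)$ by \cite{HN}, the second law in \eqref{laws} follows. It implies the first.
\end{proof}

\section{Discussion}

The limit laws of \cite{HN} survive when uniformity is replaced by $k$-uniformity with $d-k\le d/(\ln d)^{250}$, and they can fail when $d-k$ is any fixed fraction of $d$. By \eqref{smalleig} and Theorem \ref{small}, the same two ranges separate the behaviour of the smallest singular value of a $(d+1)\times d$ matrix with $k$-wise independent Gaussian columns. In the first it is at least $d^{-1/2}(\ln d)^{-57}$ with probability tending to one. In the second it can be exponentially small with probability bounded away from zero.

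The range $d/(\ln d)^{250}<d-k=o(d)$ is not decided here, and the exponent $250$ has not been optimised. The constant $c(\alpha,a)$ given by the construction is small, and we do not determine its best value. We have also treated only the uniform distribution, and not the other densities proportional to $\det(R)^{\eta-1}$.

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{laguerre}]
The zonal polynomials $Z_\kappa(W)$ form a homogeneous basis of the symmetric polynomials in the eigenvalues. We use three facts from \cite[Chapter 7]{Muirhead} and \cite[Chapters VI and VII]{Macdonald}:
\begin{itemize}
\item[(a)] For symmetric $A$, the Haar average of $Z_\kappa(AO^TWOA)$ over orthogonal $O$ is $Z_\kappa(W)Z_\kappa(A^2)/Z_\kappa(I)$.
\item[(b)] If $\Pi$ is an orthogonal projection of rank $j$, then $Z_\kappa(\Pi)/Z_\kappa(I)=\theta_\kappa(j)$.
\item[(c)] (Pieri's rule.) The product $Z_{(j)}Z_\tau$ involves only $Z_\kappa$ with $\kappa_{i+1}\le\tau_i\le\kappa_i$ for all $i$.
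\end{itemize}
Let $\nabla^2$ be the Laplacian in $X$. The operator $\omega=e^{-\nabla^2/2}$ sends monomials to products of Hermite polynomials and commutes with left and right rotations. Let $L_\kappa$ be $\omega Z_\kappa$, normalised in $L^2(\gamma)$. Part 1 is clear. Completeness follows by averaging polynomials in $X$ over rotations.

Consider the inner product $[P,Q]=E[\omega P\cdot\omega Q]=P(\partial)Q(0)$. For it, the substitution $S_AP(X)=P(XA)$ is self-adjoint, and averaging over rotations is an orthogonal projection. By (a), the $Z_\kappa$ are joint eigenvectors of the compressions of the $S_A$ to invariant polynomials. Their eigenvalues are distinct functions of $A$, so they are orthogonal. If $\Pi$ projects on the coordinates in $T$, then $E_T\omega=\omega S_\Pi$. Part 2 follows from (a) and (b).

Two applications of (c) show that $G^2N$ involves only $Z_\kappa$ with $\kappa_3+\kappa_4+\dots\le\deg N$. The operator $\nabla^2$ is adjoint to multiplication by $\tr W=Z_{(1)}$, so by (c) it only removes boxes. Hence $Z_\kappa=\omega e^{\nabla^2/2}Z_\kappa$ involves only $L_\tau$ with $\tau\subseteq\kappa$. This proves part 3.
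\end{proof}

\begin{proof}[Proof of Proposition \ref{compare}]
Let $F=P-P^{\le d-m}$. It is a polynomial of degree at most $2n$ in $X$, and $E_\mu P-EP=E_\mu F$.

\emph{Passing from $\mu$ to $\gamma$.} Take $\lfloor d/m\rfloor$ disjoint blocks of $m$ columns. Each Hermite product in $F$ has degree at most $4nm/d$ in some block, and we assign it to the first such block. This gives an orthogonal decomposition $F=\sum_iF_i$ with $F_i=\sum_vh_{i,v}f_{i,v}$. Here the $h_{i,v}$ are at most $d^{\,8nm/d}$ orthonormal Hermite products in block $i$, and the $f_{i,v}$ depend on the other columns. A block and its complement are each Gaussian under $\mu$, so
\[
E_\mu|F_i|\le\Big(E\sum_vh_{i,v}^2\Big)^{1/2}\Big(E\sum_vf_{i,v}^2\Big)^{1/2}\le d^{\,4nm/d}\|F_i\|_2 .
\]
Summing over $i$ gives
\begin{equation}\label{blocks}
E_\mu|F|\le d^{\,1/2+4nm/d}\|F\|_2 .
\end{equation}

\emph{The norm of $F$.} Write $P=\sum P_\kappa L_\kappa$, and let $\Delta$ be the forward difference. By \eqref{hoeff} and Proposition \ref{laguerre}(2),
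\[
\|F\|_2^2=\sum_\kappa P_\kappa^2\sum_{j>d-m}\binom dj\Delta^j\theta_\kappa(0),\qquad
\Delta^j\theta_\kappa(0)=\frac{j!}{2\pi\mathrm i}\oint\frac{\theta_\kappa(\zeta)\dd\zeta}{\zeta(\zeta-1)\cdots(\zeta-j)} .
\]
Put $u=\lfloor d^2/(30n)\rfloor$ and $s=d+u$. Integrate over the circle with centre $j/2$ that passes through $s$. Its radius is at most $d$.

The partition $\kappa$ has at most $d/4+2$ parts, so the roots of $\theta_\kappa$ are real and at most $d/4+1\le j/2$. Thus $|\theta_\kappa|\le\theta_\kappa(s)$ on the circle. Pairing $\zeta-v$ with $\zeta-(j-v)$ shows that the modulus of the denominator is smallest at $s$. Next,
\[
\sum_{(i,b)\in\kappa}\frac1{d+2b-i-1}\le\ln\Big(1+\frac{2n}{d-3}\Big)+\frac12\le\ln\frac{8n}d ,
\]
where the first term accounts for rows one and two, and the second for the at most $d/4$ other boxes. Hence $\theta_\kappa(s)\le(8n/d)^u$. Since $\binom sj\ge\binom sd\ge(d/u)^u$,
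\[
|\Delta^j\theta_\kappa(0)|\le d\,\theta_\kappa(s)\Big/\binom sj\le d\Big(\frac{8nu}{d^2}\Big)^u\le d\,e^{-u}.
\]
Therefore $\|F\|_2^2\le d^{\,m+1}e^{-u}\|P\|_2^2$. Together with \eqref{blocks} and $nm/d\ge m\ge1$, this proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{gauss}]
We use a loop equation with exponential tilting, a method of \cite{Johansson}. Write $Y=Y_t$, $y=y_t$, $w_i=t/(\lambda_i+t)$ and $U=\sum w_i^2$. Note that $0\le U\le Y$ and $U=Y-t\,\partial_tY$. The vector field $(1-w_i)_i$ is tangent to the boundary of the region $0\le\lambda_1\le\dots\le\lambda_d$. Integration by parts against \eqref{density} gives, for smooth $\Phi$ that is bounded together with its gradient,
\begin{equation}\label{loop}
E\left[\Phi\,(Y^2+tY-td+U)\right]=-2E\sum_iw_i\lambda_i\,\partial_i\Phi .
\end{equation}
Here $Y^2+tY-td=(Y-y)(Y+y+t)$.

1. Take $\Phi=(Y-y)^{2j-1}/(Y+y+t)$. Its derivative in $Y$ has modulus at most $2j(Y-y)^{2j-2}/Y$, and $-\lambda_i\partial_iY=w_i(1-w_i)\in[0,\frac14]$. Thus
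\[
E(Y-y)^{2j}\le E|Y-y|^{2j-1}+jE(Y-y)^{2j-2}.
\]
By H\"older's inequality, $x=\|Y-y\|_{2j}$ satisfies $x^2\le x+j$.

2. Let $\Xi$ be either $Y_{t'}-y_{t'}$ or $V(z,z')$. In both cases $0\le-\lambda_i\partial_i\Xi\le1$. Let $E^{(s)}$ be expectation under the law with density proportional to $e^{s\Xi}$ relative to $\gamma$, and put $v(t)=E^{(s)}Y_t$. Taking $\Phi=e^{s\Xi}$ in \eqref{loop} and using Jensen's inequality,
\begin{equation}\label{tilted}
v^2+tv-td+E^{(s)}U\le2sv .
\end{equation}
So $(v-y)(v+y+t)\le2sv$, which forces $v(t)\le y_t+2s$. Both bounds follow by integrating $\partial_s\ln Ee^{s\Xi}=E^{(s)}\Xi$.

3. Let $\Xi=V(z,z')$ and $s\le1$. By \eqref{tilted}, $v^2\le(2s-1)v+td+tv'$. Put $\tau=\ln(1/(zd))$ and $J=\int_z^{1/d}v\dd t/t$. As $v(1/d)\le3$, integration and Cauchy--Schwarz give $J^2/\tau\le(2s-1)J+4$. Hence $J\le(2s-1)_+\tau+2\sqrt\tau$. Also $E^{(s)}\Xi\le J+2s\ln(z'd)$. Integrating over $s\in[0,1]$,
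\[
\ln Ee^\Xi\le\tau/4+2\sqrt\tau+\ln(z'd)\le\tau/2+4+\ln(z'd).
\]

4. Let $\Phi=V(1/d,z')-EV(1/d,z')$, $\sigma=\|\Phi\|_2$ and $f(t)=E[\Phi Y_t]$, so that $|f|\le2\sigma$. The function $n_t=2y_t+t+1$ is increasing and exceeds $2\sqrt{td}$. In \eqref{loop} write $Y^2+tY-td=(2y+t)(Y-y)+(Y-y)^2$. Part 1 then gives
\[
n_tf(t)-tf'(t)\le2y_t+C(1+\sigma).
\]
Divide by $tn_t$ and integrate over $[1/d,z']$. Integration by parts bounds $\int f'/n_t\dd t$ by $C\sigma$. We obtain $\sigma^2\le\ln(z'd)+C(1+\sigma)$, as required.
\end{proof}

The two remaining proofs use the Dirichlet kernel. For $x_0>0$ and odd $p$, put
\[
f_p(x)=\frac{\sin p\vartheta}{p\sin\vartheta},\qquad x=x_0\sin^2\vartheta .
\]
This is a polynomial of degree $(p-1)/2$ in $x$. For complex $x$ and for $t\ge0$ it satisfies
\begin{equation}\label{dirichlet}
|f_p(x)|\le e^{p|\operatorname{Im}\vartheta|}\min\Big(1,\frac1p\sqrt{\frac{x_0}{|x|}}\Big),\qquad f_p(-t)\ge1+\frac{(p^2-1)t}{6x_0}.
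\end{equation}

\begin{proof}[Proof of Proposition \ref{transfer}]
Take $x_0=100d$, let $p$ be the largest odd integer not exceeding $d/4$, and let $F=f_p^2$. By \eqref{dirichlet}, $F(-t)\ge1+td/C$, and $F(x)\le C/(1+xd)$ on $[0,x_0]$. By \eqref{growth}, $F(x)\le e^{x/50}$ for $x>x_0$. Hence
\[
0\le\tr F(W)\le CY_{1/d}+d\,e^{\lambda_d/50}\one\{\lambda_d>100d\},
\]
and $\|\tr F(W)\|_2\le C$. The polynomial $Q_t(x)=\frac t{x+t}\left(1-F(x)/F(-t)\right)$ satisfies, for every $X$,
\[
|Y_t-\tr Q_t(W)|\le\frac{\tr F(W)}{1+td/C}.
\]
Both $F$ and $Q_t$ have degree below $d/4$. A product of two such traces is thus a sum of monomials in at most $d/2$ columns, and has the same mean under $\mu$ and $\gamma$. The triangle inequality in $L^2(\mu)$ and in $L^2(\gamma)$ gives
\[
E_\mu|Y_t-y_t|\le\|Y_t-y_t\|_2+2\|\tr F(W)\|_2\le C .
\]
For the second claim, argue in the same way with $\int_{1/d}^{z'}Q_t\dd t/t$, whose trace has error at most $C\tr F(W)$, and use Proposition \ref{gauss}(4).
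\end{proof}

\begin{proof}[Proof of Proposition \ref{approx}]
Take $x_0=\Lambda$ and define $\eta$ by $z=\Lambda\sinh^22\eta$, so that $\eta\sim\ell^{-118}/(2d)$. Let $\Gamma$ be the ellipse $\{\Lambda\sin^2\vartheta:\operatorname{Im}\vartheta=\eta\}$. It surrounds $[0,\Lambda]$ but not $-z$, and lies at distance at least $z/5$ from both.

Put $b=\lceil\ell^3\rceil$ and $p_0=\lceil b/\eta\rceil$. For $1\le i\le i_*$, let $p_i$ be the least odd integer that is at least $e\sqrt{\Lambda/t_{i-1}}$. Following the product construction of \cite{Ingham}, define
\[
J_0(x)=\cos(2p_0\vartheta)\prod_{i=1}^{i_*}f_{p_i}(x)^{b2^i},\qquad J=J_0/J_0(-z).
\]
We have $\sum_{i\ge1}b2^ip_i\le Cd\ell^{65}=o(1/\eta)$, so $\deg J\le Cd\ell^{121}$. Also $J_0(-z)\ge\cosh4p_0\eta$, so $|J|\le1$ on $[0,\Lambda]$.

For $\zeta\in\Gamma$ let $i\ge0$ be the least index with $|\zeta|\le t_i$. The cosine divided by $\cosh4p_0\eta$ has modulus at most $2e^{-b}$ at $\zeta$. If $i\ge1$, then \eqref{dirichlet} gives $|f_{p_i}(\zeta)|\le e^{p_i\eta-1}$. Bounding the other kernels by $e^{p_j\eta}$, we obtain in all cases
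\begin{equation}\label{Jbound}
|J(\zeta)|\le Ce^{-b2^i}.
\end{equation}

The function $\Psi(\zeta)=\zeta^{-\lceil d/2\rceil}\prod_j(1-\lambda_j/\zeta)^{-1/2}$ is analytic off $[0,\lambda_d]$. At infinity, the coefficient of $\zeta^{-j}$ in the product is a multiple of $Z_{(j)}(W)$ \cite[Section 7.3]{Muirhead}. Integrating over a large circle, we see that
\[
G_0=\frac1{2\pi\mathrm i}\oint\frac{J(\zeta)\Psi(\zeta)}{\zeta+z}\dd\zeta
\]
is a real linear combination of the $Z_{(j)}(W)$ with $j\le\deg J$. There is a deterministic real $c'$, with $|c'|\le e^{Cd\ell}$, such that $c'\Psi(-z)=e^{-H_z/2}$. Set $G=c'G_0$.

If $\lambda_d>\Lambda$, use the circle $|\zeta|=2\lambda_d$. There $|\Psi|\le1$, and $|J|\le e^{C\lambda_d/\ell}$ by \eqref{growth}. This gives $|G|\le e^{\lambda_d/100}$.

If $\lambda_d\le\Lambda$, shrink the circle to $\Gamma$. The residue at $-z$ gives
\[
Ge^{H_z/2}-1=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{J(\zeta)}{\zeta+z}\,\frac{\Psi(\zeta)}{\Psi(-z)}\dd\zeta .
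\]
Let $\zeta$ and $i$ be as in \eqref{Jbound}, and let $\lambda\in[0,\Lambda]$. The ratio $(\lambda+z)/|\lambda-\zeta|$ is at most $d^3$ when $\lambda\le2t_i$, and at most $1+6t_i/(\lambda+t_i)$ otherwise. Hence $|\Psi(\zeta)/\Psi(-z)|\le Ce^{C\ell Y_{t_i}}$. Combining this with \eqref{Jbound} and $\oint_\Gamma|\mathrm d\zeta|/|\zeta+z|\le d^3$ completes the proof.
\end{proof}

\end{document}
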